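\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand\R{\mathbb R}
\newcommand\Ex{\mathbb E}
\newcommand\ip[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}

\title{Randomized rank-one regularization of sound-hard scattering\\
at all frequencies, for almost every small deformation of an obstacle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize {\bf Abstract.}
The classical integral equation for sound-hard scattering is singular at infinitely many wavenumbers, although the scattering problem is well posed at all of them. We show that, for almost every small random deformation of any Lipschitz obstacle in two or three dimensions, a rank-one term built from a single random function removes all these spurious resonances with probability 1. The corrected operator is invertible at every wavenumber $k>0$, and the norm of its inverse exceeds that of the physical solution operator by at most a power of $1+k$. The deformations are Gaussian Fourier series with power-law coefficients, and may have arbitrarily high finite smoothness. The main step is a quantitative form of the generic simplicity of the spectrum: every gap between consecutive Dirichlet eigenvalues of such a domain is bounded below by a fixed negative power of the eigenvalue. For a fixed obstacle, we show that a random correction of rank $m$ amplifies residuals at most polynomially whenever any correction of rank $m$ does, and we determine exactly when this happens.}

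\section{Introduction}

Many integral equations of potential theory are rank-deficient but consistent. For a single such equation, Sifuentes, Gimbutas and Greengard \cite{SGG} restore invertibility by adding a random operator whose rank equals the deficiency, and they show how to build known constraints into that operator. Closely related methods are due to Pan and his collaborators \cite{PQ,PZ}.

In scattering theory one has an equation for every wavenumber, and infinitely many of them are singular. Let $\Omega\subset\R^d$, $d=2,3$, be an \emph{obstacle}, that is, a bounded Lipschitz domain with connected exterior. Let $\Gamma$ be its boundary, $\nu$ the outward normal, and $\Phi_k$ the outgoing fundamental solution of the Helmholtz equation. For $\phi\in L^2(\Gamma)$ put
\[
v_\phi(x)=-\int_\Gamma\frac{\partial\Phi_k(x,y)}{\partial\nu_y}\,\phi(y)\,ds_y,\qquad x\in\Omega .
\]
The trace of $v_\phi$ is $A_k\phi$, where $A_k=\frac12I-D_k$ and $D_k$ is the double layer operator. When a field $u^{\rm in}$ strikes a sound-hard obstacle, the boundary value $\phi$ of the total field satisfies $v_\phi=u^{\rm in}$ throughout $\Omega$. In particular,
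\begin{equation}\label{bie}
A_k\phi=u^{\rm in}\quad\text{on }\Gamma .
\end{equation}
Let $\lambda_1<\lambda_2\le\cdots$ be the Dirichlet eigenvalues of $-\Delta$ on $\Omega$, with real orthonormal eigenfunctions $u_j$, and let $k_j=\sqrt{\lambda_j}$. Equation (\ref{bie}) is singular at every $k_j$. We ask whether a random term of \emph{fixed} rank, drawn once, can repair it stably at all wavenumbers.

\begin{definition}
Let $\|\phi\|_k=\|v_\phi\|_{L^2(\Omega)}+\|A_k\phi\|_{L^2(\Gamma)}$. For a linear map $B$ from $L^2(\Gamma)$ to a normed space, put
\[
\alpha_k(B)=\sup_{\phi\ne0}\frac{\|\phi\|_k}{\|B\phi\|},\qquad
\beta(k)=\sup_{\phi\ne0}\frac{\|\phi\|_{L^2(\Gamma)}}{\|\phi\|_k}.
\]
We call $B$ a correction of order $m$ if $\|B\phi\|=\|A_k\phi\|$ on a subspace of codimension at most $m$.
\end{definition}

Here $\|\phi\|_k$ is the size of the incident field that produces $\phi$. Thus $\beta(k)$ is the norm of the physical solution operator, which may be large if the obstacle traps waves. The \emph{amplification factor} $\alpha_k(B)$ measures the instability due to the formulation alone: a density with residual $r$ is the exact solution for an incident field that is in error by at most $\alpha_k(B)\|r\|$. Adding an operator of rank $m$ to $A_k$, or appending $m$ scalar constraints, gives a correction of order $m$.

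Fix an integer $s\ge d+2$ and an open cube $\mathcal C\supset\overline\Omega$. Let $\{e_\iota\}$ be the real orthonormal trigonometric basis on $\mathcal C$, with frequencies $\xi_\iota$. By a \emph{random function} we mean
\begin{equation}\label{series}
p=\sum_\iota(1+|\xi_\iota|^2)^{-s/2}g_\iota e_\iota ,
\end{equation}
where the $g_\iota$ are independent standard Gaussians. The series converges absolutely in $C^{s-d-1}$ with probability 1, and $\Ex\|p\|_{C^1}<\infty$. The method is as follows.

\begin{enumerate}
\item Draw independent random functions $p_1,\dots,p_m$.
\item Let $h_l$ be the harmonic function in $\Omega$ that equals $p_l$ on $\Gamma$.
\item At any wavenumber $k$, solve
\begin{equation}\label{method}
B_k\phi:=A_k\phi+i\sum_{l=1}^m p_l\int_\Omega v_\phi h_l
\;=\;u^{\rm in}+i\sum_{l=1}^m p_l\int_\Omega u^{\rm in}h_l .
\end{equation}
\end{enumerate}

The physical solution satisfies (\ref{method}), because $v_\phi=u^{\rm in}$. The first two steps do not involve $k$. Our first result says that, whenever a given rank can achieve polynomial amplification, this random choice achieves it.

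\begin{theorem}\label{fixed}
Let $\Omega$ be an obstacle and let $m\ge1$.
\begin{enumerate}
\item[(a)] If every $\lambda_j$ has multiplicity at most $m$, then with probability 1 the operator $B_k$ is invertible on $L^2(\Gamma)$ for all $k>0$.
\item[(b)] Suppose that, for some $c>0$ and $a\ge0$,
\begin{equation}\label{gap}
\lambda_{j+m}-\lambda_j\ge c\,k_j^{-a}\qquad\text{for all }j .
\end{equation}
Then with probability 1 there is a $C$ such that $\alpha_k(B_k)\le C(1+k)^{2(a+s+2d+3)}$ for all $k>0$.
\item[(c)] Let $B_k'$, $k>0$, be arbitrary corrections of order $m$. If $\alpha_k(B_k')\le C(1+k)^a$ for all $k$, then (\ref{gap}) holds. In every case, $\limsup_{k\to\infty}k^{3/2-d}\alpha_k(B_k')>0$.
\end{enumerate}
\end{theorem}

The loss of some power of $k$ is therefore unavoidable at fixed rank, and the question becomes whether (\ref{gap}) holds. For a ball in $\R^3$ it fails for every $m$. Our main result is that it holds with $m=1$ for almost every nearby shape, whatever shape one starts from.

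\begin{theorem}\label{gaps}
Let $\Omega_0\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain with closure in $\mathcal C$, and let $s\ge d+2$ be an integer. There are $r_0>0$ and $a<\infty$ with the following property. Let $\sigma>0$, and let $X$ be $\sigma$ times a vector field whose components are independent random functions. With probability 1 on the event $\|X\|_{C^1}\le r_0$, there is a $c>0$ such that the Dirichlet eigenvalues of $(I+X)\Omega_0$ satisfy
\[
\lambda_{j+1}-\lambda_j\ge c\,k_j^{-a}\qquad\text{for all }j .
\]
\end{theorem}

The probability of the event $\|X\|_{C^1}\le r_0$ tends to 1 as $\sigma\to0$. The two theorems together give the following.

\begin{theorem}\label{one}
Let $\Omega_0$ be an obstacle, let $X$ be as in Theorem \ref{gaps}, conditioned on $\|X\|_{C^1}\le r_0$, and let $\Omega=(I+X)\Omega_0$. Take $m=1$ in (\ref{method}), with $p_1$ independent of $X$. With probability 1, $B_k$ is invertible for all $k>0$, and there are $c,C>0$ such that
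\[
c\,\beta(k)\le\|B_k^{-1}\|_{L^2(\Gamma)\to L^2(\Gamma)}\le C(1+k)^b\beta(k)\qquad\text{for all }k>0 .
\]
The exponent $b$ is not random.
\end{theorem}

The literature on spurious resonances is large, and we mention only the closest work. The Burton--Miller equation \cite{BM} and its regularized versions are uniquely solvable at all wavenumbers, but they add an operator of infinite rank; see \cite{GMS} for high-frequency bounds. Our factor $i$ plays the same role as their imaginary coupling constant. Schenck's CHIEF method \cite{Schenck} imposes $v_\phi=u^{\rm in}$ at finitely many interior points, and can fail when these lie on a nodal set. Jones \cite{Jones} adds finitely many multipoles to the kernel and obtains uniqueness on a bounded range of wavenumbers. Theorem \ref{fixed}(c) applies to both of these finite-rank methods. The comparison of an integral equation with the physical solution operator follows \cite{HMS}.

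Micheletti \cite{Mich} and Uhlenbeck \cite{Uhl} proved that a generic domain has simple spectrum, by arguments that give no rate. Power bounds on the gaps are known for rectangles, where the eigenvalues are explicit \cite{BBRR}. We know of no earlier such bound for deformations of a general domain, even a smooth one. For random operators the standard tool is Minami's estimate \cite{Minami,CGK}, which requires random perturbations of rank one. The difficulty of doing without that structure can be seen in \cite{DE}.

The idea behind Theorem \ref{gaps} is to recover the rank-one structure below the wavelength. By the boundary Harnack principle, all eigenfunctions up to a given frequency are nearly proportional on a sufficiently small piece of the boundary. To first order, moving that piece is then nearly a rank-one perturbation. A Gaussian deformation contains independent motions of many such pieces, with amplitudes that are only polynomially small.

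\section{Mathematical preliminaries}

Unmarked norms of functions are $L^2$ norms. Constants $c,C>0$ may change from line to line, but do not depend on $k$ or $j$. We use Weyl's law in the form $cj\le k_j^d\le Cj$.

The following facts about an obstacle are standard; see \cite{Dahlberg,Verchota} and \cite[Section 2]{CGLS}. The harmonic extension $E$ and the map $\phi\mapsto v_\phi$ are bounded from $L^2(\Gamma)$ to $L^2(\Omega)$, and from $H^{1/2}(\Gamma)$ to $H^1(\Omega)$. The operator $A_k$ is Fredholm of index zero on $L^2(\Gamma)$, and its nullspace lies in $H^{1/2}(\Gamma)$.

It follows that $v_\phi=0$ implies $\phi=0$. Indeed, then $A_k\phi=0$, and the double layer potential outside $\Omega$ is outgoing with zero Neumann data. It therefore vanishes, and so does its jump $\phi$. Since $A_k$ is Fredholm, we also get $\beta(k)<\infty$.

Let $G$ be the inverse of the Dirichlet operator $-\Delta$ on $L^2(\Omega)$, and let $T_k=I-k^2G$. For $\phi\in H^{1/2}(\Gamma)$, the function $v_\phi-EA_k\phi$ has zero trace and Laplacian $-k^2v_\phi$. By density, for all $\phi\in L^2(\Gamma)$,
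\begin{equation}\label{ident}
EA_k\phi=T_kv_\phi,\qquad EB_k\phi=(T_k+iHH^*)v_\phi ,
\end{equation}
where $H:\mathbb C^m\to L^2(\Omega)$ has columns $h_l=Ep_l$. The added term thus acts as a damping of the interior problem. We estimate its effect by an argument familiar from control theory.

\begin{lemma}\label{damp}
Let $T$ be bounded and self-adjoint, with a closed invariant subspace $\mathcal Y$. Suppose that $\|Tz\|\ge\mu\|z\|$ on $\mathcal Y^\perp$ and $\|H^*y\|\ge\theta\|y\|$ on $\mathcal Y$, where $0<\theta,\mu\le1$. Then
\[
\|v\|\le C(\theta\mu)^{-2}\|(T+iHH^*)v\| ,
\]
where $C$ depends only on $\|H\|$.
\end{lemma}

\begin{proof}
Put $g=(T+iHH^*)v$. The imaginary part of $\ip gv$ gives $\|H^*v\|^2\le\|g\|\,\|v\|$. Write $v=y+z$ with $y\in\mathcal Y$ and $z\perp\mathcal Y$. Then
\[
\mu\|z\|\le\|Tv\|\le\|g\|+\|H\|\,\|H^*v\|,\qquad
\theta\|y\|\le\|H^*v\|+\|H\|\,\|z\| .
\]
Hence $\|v\|\le C(\theta\mu)^{-1}(\|g\|+\|g\|^{1/2}\|v\|^{1/2})$, and the claim follows.
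\end{proof}

For a real continuous linear functional $\ell$ on periodic $C^1$ functions, (\ref{series}) gives
\begin{equation}\label{var}
\Var\ell(p)=\sup\{\ell(q)^2:\ \|q\|_{H^s}\le1\},
\end{equation}
where $H^s$ is the real periodic Sobolev space. The next lemma shows that a random function detects every combination of nearby eigenfunctions.

\begin{lemma}\label{visible}
There is a $c_0>0$ such that, for every $j$ and every real $y$ in the span of the $u_i$ with $\lambda_j\le\lambda_i\le\lambda_j+c_0k_j$,
\[
\Var\ip{y}{Ep}\ge c\,k_j^{-2s-2}\|y\|^2,\qquad
\|E^*y\|_{L^2(\Gamma)}\ge c\,k_j^{-3/2}\|y\| .
\]
The second bound also holds for complex $y$.
\end{lemma}

\begin{proof}
Write $k=k_j$. For real $z\in C_c^\infty(\mathcal C)$ and $f=(\Delta+k^2)z$, integration by parts gives
\[
\int f\,\big(x\cdot\nabla z+\tfrac d2z\big)=-\|\nabla z\|^2,\qquad
k^2\|z\|^2=\|\nabla z\|^2+\int fz .
\]
By Poincar\'e's inequality, the first identity gives $\|z\|+\|\nabla z\|\le C\|f\|$. The second then gives
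\begin{equation}\label{free}
k\|z\|\le C\|(\Delta+k^2)z\| .
\end{equation}

Take $c_0\le1$. Let $w=Gy$, extended by zero, and normalize so that $\|w\|=1$. Then $\|\nabla w\|\le Ck$, $\|y\|\le Ck^2$ and $\|y-k^2w\|\le c_0k$. For $q\in C_c^\infty(\mathcal C)$ we have $Eq-q\in H_0^1(\Omega)$ and $\int\nabla w\cdot\nabla Eq=0$. Therefore
\begin{equation}\label{pair}
\ip y{Eq}=\int_\Omega(yq-\nabla w\cdot\nabla q)
=\int_\Omega(y-k^2w)q+\int w\,(\Delta+k^2)q .
\end{equation}

Let $\chi\ge0$ be a fixed even mollifier, rescaled to radius $\eta/k$. For a small constant $\eta$, the function $z=\chi*w$ has $\|z\|\ge\frac12$. Put $f=(\Delta+k^2)z$ and $q=\chi*f/\|f\|$, both supported in $\mathcal C$. Then $\|q\|\le1$ and $\|q\|_{H^t}\le Ck^t$ for $t=1,\dots,s$.

The last integral in (\ref{pair}) equals $\|f\|$, which is at least $ck$ by (\ref{free}). The one before it has modulus at most $c_0k$. For small $c_0$ we obtain $\ip y{Eq}\ge ck\ge c\|y\|/k$. The first claim now follows from (\ref{var}). The second follows from the trace inequality $\|q\|_{L^2(\Gamma)}^2\le C\|q\|\,\|q\|_{H^1}\le Ck$, and extends to complex $y$ because $E$ is real.
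\end{proof}

Finally, we need Minami's estimate for vectors that need not be orthogonal. The argument is that of Combes, Germinet and Klein \cite{CGK}.

\begin{lemma}\label{minami}
Let $y_1,\dots,y_N\in\R^n$ satisfy $\sum y_iy_i^T\ge\kappa I$ with $\kappa>0$. Let $W=W_0+\sum g_iy_iy_i^T$, where $W_0$ is real symmetric and the $g_i$ are independent standard Gaussians. For $0<\delta\le R$, the probability that $\|W-W_0\|\le R$ and that two eigenvalues of $W$ lie within $\delta$ of each other is at most $CnN^2R\delta/\kappa^2$, with $C$ absolute.
\end{lemma}

\begin{proof}
For an interval $J$, let $\Pi_J(W)$ be the spectral projection and $n_J(W)$ its rank. The spectral averaging formula \cite{SW} states that
\[
\int_\R y^T\Pi_J(W_1+tyy^T)y\,dt\le|J|
\]
for every symmetric $W_1$ and every $y$. Since $n_J(W)\le\kappa^{-1}\sum_i y_i^T\Pi_J(W)y_i$, integrating the $i$th term over $g_i$ gives $\Ex\,n_J(W)\le N|J|/\kappa$.

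Let $W^{(i)}$ be $W$ with $g_i$ replaced by an independent copy. By interlacing, $n_J(W)-1\le n_J(W^{(i)})$, and the right side does not depend on $g_i$. Hence
\[
\Ex\big[n_J(W)(n_J(W)-1)\big]
\le\kappa^{-1}\sum_i\Ex\big[y_i^T\Pi_J(W)y_i\;n_J(W^{(i)})\big]\le(N|J|/\kappa)^2 .
\]
On the event in question, two eigenvalues lie in some interval $[l\delta,(l+2)\delta]$, $l\in\mathbb Z$, that comes within $R$ of the spectrum of $W_0$. There are at most $CnR/\delta$ such intervals.
\end{proof}

\section{Correcting the equation for a fixed obstacle}

In this section we prove Theorem \ref{fixed}.

\subsection{The random correction}

Let $\mathcal Y_j$ be the span of those $u_i$ with $j\le i<j+m$ and $\lambda_i\le\lambda_j+c_0k_j$. In this basis, the restriction of $H^*$ to $\mathcal Y_j$ is a real matrix with $m$ independent Gaussian rows and at most $m$ columns. By Lemma \ref{visible}, the covariance of each row is at least $ck_j^{-2s-2}I$.

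The least singular value of a standard Gaussian $m\times m$ matrix is below $t$ with probability at most $C_mt$, and deleting columns does not decrease it. Take $t=j^{-2}$ and apply the Borel--Cantelli lemma. With probability 1 there is a $c>0$ such that
\begin{equation}\label{theta}
\|H^*y\|\ge c\,k_j^{-s-2d-1}\|y\|\qquad\text{for all $j$ and all }y\in\mathcal Y_j .
\end{equation}
From now on the constants may depend on the draw.

For (a), suppose that $B_k\phi=0$. Pairing (\ref{ident}) with $v_\phi$ and taking imaginary parts gives $H^*v_\phi=0$, and then $T_kv_\phi=0$. Under the hypothesis, every eigenspace lies in some $\mathcal Y_j$. Thus (\ref{theta}) forces $v_\phi=0$, and so $\phi=0$. Since $B_k$ has index zero, it is invertible.

For (b), let $k\ge k_1/2$ and put $\delta=c'k^{-a}$, with $c'$ small. Let $\mathcal Y$ be the span of the $u_i$ with $|\lambda_i-k^2|<\delta$. If there are such indices, let $j$ be the least. Then $k_j$ is comparable to $k$, and (\ref{gap}) gives $\mathcal Y\subset\mathcal Y_j$. For all other indices, $|1-k^2/\lambda_i|\ge\delta/(k^2+\delta)$. Lemma \ref{damp} therefore applies with $\theta=ck^{-s-2d-1}$ and $\mu=ck^{-a-2}$. By (\ref{ident}),
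\[
\|v_\phi\|\le C(1+k)^{2(a+s+2d+3)}\|B_k\phi\| .
\]
The same bound holds for $k<k_1/2$, where $T_k\ge\frac34I$. Finally, (\ref{method}) shows that
\begin{equation}\label{AB}
\|B_k\phi-A_k\phi\|\le C\|v_\phi\|
\end{equation}
uniformly in $k$. This bounds $\|A_k\phi\|$ and proves (b).

\subsection{Necessity of the gap condition}

Put $\gamma_j=\lambda_{j+m}-\lambda_j$, and suppose that $\gamma_j\le c_0k_j$. Given $\eta>0$, choose $k$ so that $k^2$ is not an eigenvalue and $|k^2-\lambda_j|\le\eta$. By (\ref{ident}), $A_k$ is injective, hence invertible.

As $y$ ranges over the span of $u_j,\dots,u_{j+m}$, the densities $\phi=A_k^{-1}E^*y$ fill a space of dimension $m+1$, by Lemma \ref{visible}. Some nonzero $\phi$ in this space therefore has $\|B_k'\phi\|=\|A_k\phi\|$. For this $\phi$,
\[
\|A_k\phi\|^2=\ip{EA_k\phi}{y}=\ip{v_\phi}{T_ky}
\le\frac{\gamma_j+\eta}{\lambda_j}\|v_\phi\|\,\|y\|
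\le C\,\frac{\gamma_j+\eta}{k_j^{1/2}}\|v_\phi\|\,\|A_k\phi\| ,
\]
where the last step uses Lemma \ref{visible} again. Thus
\begin{equation}\label{lower}
\alpha_k(B_k')\ge c\,k_j^{1/2}/(\gamma_j+\eta).
\end{equation}
Letting $\eta\to0$ proves the first claim of (c), since (\ref{gap}) is immediate when $\gamma_j>c_0k_j$.

For the second claim, note that $\sum_{j=J}^{2J}\gamma_j\le m\lambda_{2J+m}$. By Weyl's law, there are infinitely many $j$ with $\gamma_j\le Cmk_j^{2-d}\le c_0k_j$. Apply (\ref{lower}) to these, with $\eta=k_j^{2-d}$. \qed

\section{Separating the eigenvalues}

We turn to Theorem \ref{gaps}. By a partition of unity, there is a smooth field $V$ with $V\cdot\nu\ge c$ almost everywhere on $\partial\Omega_0$. Choose $r_0$ so small that, whenever $\|X'\|_{C^1}\le2r_0$, the following hold for $F=I+X'$:
\begin{itemize}
\item $F$ is a diffeomorphism of $\R^d$, and $F$ and $F^{-1}$ are $2$-Lipschitz;
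\item the domains $\Omega=F(\Omega_0)$ have closure in $\mathcal C$ and uniformly bounded Lipschitz character;
\item $(V\circ F^{-1})\cdot\nu\ge c$ almost everywhere on $\Gamma=\partial\Omega$.
\end{itemize}
Until Section \ref{finish} we fix one such $\Omega$. All constants are uniform over this family.

Let $K$ be large. We write $K^{O(1)}$ for a quantity bounded by $CK^b$, where $b$ depends only on $\Omega_0$ and $s$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues not exceeding $4K^2$, and let $\Lambda$ be the diagonal matrix they form. By domain monotonicity, $n\le CK^d$ and $c\le\lambda_1\le C$.

Divide the indices into \emph{clusters} by cutting wherever $\lambda_{j+1}-\lambda_j\ge c_*/n$. The small constant $c_*$ is fixed in Lemma \ref{quot}. The eigenvalues of one cluster lie in an interval of length $c_*$. For an $n\times n$ matrix $M$, let $M^\flat$ be its block diagonal part with respect to the clusters.

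We use three facts from potential theory on Lipschitz domains.
\begin{enumerate}
\item[(P1)] The gradient of $u_j$ has nontangential maximal function in $L^2(\Gamma)$, and has a nontangential limit $\psi_j\nu$ almost everywhere. This follows from the regularity theorem of \cite{JK1,Verchota} after a Newton potential is subtracted.
\item[(P2)] Let $x$ be a boundary point of a Lipschitz domain $D$, and let $R$ be small. Let $U$ and $U_1>0$ be bounded and harmonic in $D\cap B(x,CR)$, and vanish continuously on $\partial D\cap B(x,CR)$. Then, on $D\cap B(x,R)$,
\[
\sup|U/U_1|+R^\gamma[U/U_1]_{C^\gamma}\le C\,\|U\|_{L^\infty(D\cap B(x,CR))}/U_1(x_R).
\]
Here $\gamma>0$ depends on the Lipschitz character, and $x_R\in D\cap B(x,R)$ is at distance at least $cR$ from $\partial D$. This is the boundary Harnack principle \cite{JK2}. If $U$ changes sign, one applies it on a local Lipschitz cylinder to the harmonic extensions of the positive and negative parts of the boundary values of $U$.
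\item[(P3)] Harmonic measure from a point $x_0$ at distance at least $c$ from $\Gamma$ has density $-\partial_\nu\mathcal G(\cdot,x_0)$, where $\mathcal G$ is the Green function. For $x\in\Gamma$ and $0<\rho\le1$, it gives $\Gamma\cap B(x,\rho)$ mass at least $c\rho^{b}$, for some fixed $b$ \cite{Dahlberg,JK2}.
\end{enumerate}

\subsection{The first variation}

For a $C^1$ vector field $Y$, define $n\times n$ matrices by
\[
M(Y)_{ij}=-\int_\Gamma(Y\cdot\nu)\psi_i\psi_j,\qquad
S_{ij}=\int_\Omega(Y\cdot\nabla u_i)u_j,
\]
\[
\mathsf a_{ij}=\int_\Omega\big[(\dv Y)\nabla u_i\cdot\nabla u_j-\nabla u_i\cdot(DY+DY^T)\nabla u_j\big],\qquad
\mathsf b_{ij}=\int_\Omega(\dv Y)u_iu_j .
\]
Apply the divergence theorem to $u_iu_jY$ and to
\[
(\nabla u_i\cdot\nabla u_j)Y-(Y\cdot\nabla u_i)\nabla u_j-(Y\cdot\nabla u_j)\nabla u_i .
\]
This is justified by (P1) and approximation of $\Omega$ from inside. The result is Rellich's identity in the form
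\begin{equation}\label{rellich}
\mathsf b+S+S^T=0,\qquad \mathsf a+S\Lambda+\Lambda S^T=M(Y).
\end{equation}

The next lemma is Hadamard's variational formula, with an error that does not depend on the gaps within clusters.

\begin{lemma}\label{first}
Let $e=\|Y\|_{C^1(\R^d)}\le cK^{-2d-3}$. Then $\|M(Y)\|\le CeK^3$. If the $j$th Dirichlet eigenvalue of $(I+Y)\Omega$ is at most $K^2$, then $j\le n$, and this eigenvalue differs from the $j$th eigenvalue of $\Lambda+M(Y)^\flat$ by at most $Ce^2K^{4d+8}$.
\end{lemma}

\begin{proof}
We have $\|S\|\le CeK$, $\|\mathsf a\|\le CeK^2$ and $\|\mathsf b\|\le Ce$. The first claim follows from (\ref{rellich}).

Pull the Dirichlet form and the $L^2$ form of $(I+Y)\Omega$ back to forms $\mathcal A$ and $\mathcal B$ on $H_0^1(\Omega)$. Their coefficients differ by $O(e)$ from those of the unperturbed forms. On $\mathcal V=\operatorname{span}(u_1,\dots,u_n)$ their matrices are
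\[
\mathcal A_n=\Lambda+\mathsf a+O(e^2K^2),\qquad \mathcal B_n=I+\mathsf b+O(e^2).
\]

Let $\lambda\le K^2$ be the eigenvalue in question, and put $\mathcal Q=\mathcal A-\lambda\mathcal B$. For $y\in\mathcal V$ and $z\perp\mathcal V$ we have $\|\nabla y\|\le2K\|y\|$ and $\|\nabla z\|\ge2K\|z\|$. Hence $\mathcal Q(z,z)\ge\frac12\|\nabla z\|^2$ and $|\mathcal Q(y,z)|\le CeK\|y\|\,\|\nabla z\|$, so that
\[
\mathcal Q(y+z,y+z)\ge\mathcal Q(y,y)-Ce^2K^2\|y\|^2+\tfrac14\|\nabla z\|^2 .
\]
The form $\mathcal Q$ is nonpositive on a space of dimension $j$. By the last inequality, this space projects injectively into $\mathcal V$, and $\mathcal Q(y,y)\le Ce^2K^2\mathcal B(y,y)$ on its image. Thus $j\le n$. By the min--max principle, the $j$th eigenvalue of the pencil $(\mathcal A_n,\mathcal B_n)$ lies in $[\lambda,\lambda+Ce^2K^2]$.

Now put $Z_{il}=M(Y)_{il}/(\lambda_i-\lambda_l)$ when $i$ and $l$ lie in different clusters, and $Z_{il}=0$ otherwise. Then
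\[
Z^T=-Z,\qquad M(Y)+Z\Lambda+\Lambda Z^T=M(Y)^\flat,\qquad
\|Z\|\le Cn^{3/2}\|M(Y)\|\le CeK^{2d+3}.
\]
The matrix $L=I+S+Z$ is invertible, and (\ref{rellich}) gives
\[
L\mathcal A_nL^T=\Lambda+M(Y)^\flat+O(e^2K^{4d+8}),\qquad
L\mathcal B_nL^T=I+O(e^2K^{4d+6}).
\]
Congruence preserves the eigenvalues of the pencil, and $\|\Lambda+M(Y)^\flat\|\le CK^2$. Another application of the min--max principle finishes the proof.
\end{proof}

\subsection{Local deformations have nearly rank one}

\begin{lemma}\label{quot}
There is a function $f:\Gamma\to\R^n$ with the following properties.
\begin{enumerate}
\item[(i)] $\psi_j=f_j\psi_1$ almost everywhere, and $\|f\|_{C^\gamma(\Gamma)}\le K^{O(1)}$.
\item[(ii)] $\sup_\Gamma|f\cdot y|\ge c$ for every unit vector $y\in\R^n$ supported on one cluster.
\end{enumerate}
Moreover, $\int_{\Gamma\cap B(x,\rho)}\psi_1^2\ge c\rho^{2b}$ for $x\in\Gamma$ and $0<\rho\le1$, with $b$ as in (P3).
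\end{lemma}

\begin{proof}
Comparison with the free heat kernel gives $\|u_j\|_\infty\le Ck_j^{d/2}$. Since $\|u_1\|=1$ and a thin boundary layer has small volume, the positive function $u_1$ is at least $c$ at some point $x_0$ at distance at least $c$ from $\Gamma$.

The functions $U_j(x,t)=u_j(x)e^{k_jt}$ are harmonic in $\Omega\times\R$ and vanish on its boundary. A Harnack chain for $U_1$ gives $u_1(x)\ge c\operatorname{dist}(x,\Gamma)^{C}$. Apply (P2) to $U_j$ and $U_1$ at the points of $\Gamma\times\{0\}$, with $R=1/K$. It follows that $u_j/u_1$ extends continuously to $\Gamma$, and that its boundary value $f_j$ has $C^\gamma$ norm $K^{O(1)}$. By (P1), $u_j(x-t\nu)/t\to-\psi_j(x)$ as $t\downarrow0$, for almost every $x\in\Gamma$. This proves (i).

For (ii), take $Y(x)=x$ in (\ref{rellich}). Then $\mathsf a=(d-2)\Lambda$ and $S+S^T=-dI$. Consider the diagonal block of a cluster whose least eigenvalue is $\lambda$. There $\Lambda=\lambda I+O(c_*)$ and $\|S\|\le C\sqrt\lambda$, so the block of $M(Y)$ is
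\[
-2\lambda I+O\big(c_*(1+\sqrt\lambda)\big).
\]
Since $\lambda\ge c$, we can fix $c_*$ independently of $K$ so that this is at most $-\lambda I$. Consequently
\[
c\le\int_\Gamma(x\cdot\nu)(f\cdot y)^2\psi_1^2\le C\sup_\Gamma|f\cdot y|^2\int_\Gamma\psi_1^2 .
\]
The $(1,1)$ entry of (\ref{rellich}) with $Y=V\circ F^{-1}$ gives $\int_\Gamma\psi_1^2\le C$. This proves (ii).

Finally, $u_1$ is superharmonic, so $\mathcal G(\cdot,x_0)\le Cu_1$ outside a ball of fixed radius about $x_0$. The density of harmonic measure is therefore at most $C|\psi_1|$. The last claim follows from (P3) and the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{split}
There is a $b_1>0$, depending only on $\Omega_0$ and $s$, with the following property. Let $X_2$ have the law of $X$, and let $\varepsilon>0$. With probability at least $1-C/K$, any two eigenvalues of the same diagonal block of
\[
\Lambda+\varepsilon M(X_2\circ F^{-1})^\flat
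\]
differ by at least $\varepsilon K^{-b_1}$. The constant $C$ may depend on $\sigma$, but not on $\varepsilon$.
\end{lemma}

\begin{proof}
We choose the parameters $N$, $\delta$, $\rho$ and $\tau$, in that order.

By Lemma \ref{quot}, there is a net $x_1,\dots,x_N$ in $\Gamma$, with $N\le K^{O(1)}$, so fine that $\max_i|f(x_i)\cdot y|\ge c$ for every unit vector $y$ supported on one cluster. Put $R_i=(f(x_i)f(x_i)^T)^\flat$. Each block of $R_i$ is positive semidefinite of rank at most one, and $\sum R_i\ge cI$.

Let $g_1,\dots,g_N$ be independent standard Gaussians. With probability at least $1-1/K$ we have $\sum|g_i|\le NK$, and then $\|\sum g_iR_i\|\le K^{O(1)}$. Apply Lemma \ref{minami} to each block. This gives a fixed negative power $\delta$ of $K$ such that, for every block diagonal symmetric $W_0$, the following holds with probability at least $1-C/K$:
\begin{equation}\label{ideal}
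\textstyle\sum|g_i|\le NK,\ \text{ and all gaps within the blocks of }W_0-\sum g_iR_i\text{ exceed }\delta .
\end{equation}

Next we approximate $R_i$ by deformations. Fix a smooth $\zeta\ge0$, supported in the unit ball and equal to 1 on the ball of radius $\frac12$. For small $\rho$, put
\[
Y_i(x)=\mu_i^{-1}\,\zeta\!\left(\frac{x-F^{-1}(x_i)}{\rho}\right)V(x),
\]
extended periodically. The number $\mu_i$ is chosen to make $((Y_i\circ F^{-1})\cdot\nu)\psi_1^2\,ds$ a probability measure on $\Gamma$. By Lemma \ref{quot}, $\mu_i\ge c\rho^{2b}$. The measure is supported in $B(x_i,2\rho)$, and $-M(Y_i\circ F^{-1})$ is the average of $ff^T$ with respect to it. Hence
\[
\|M(Y_i\circ F^{-1})^\flat+R_i\|\le K^{O(1)}\rho^\gamma .
\]
Choose $\rho$ to be a negative power of $K$ that makes the right side at most $\delta/(4NK)$. Then $\|Y_i\|_{H^s}\le C\rho^{-s-2b}\le K^{O(1)}$. So there is a negative power $\tau$ of $K$ with $\tau^2\sum\|Y_i\|_{H^s}^2\le\sigma^2$ for all large $K$.

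By (\ref{var}), every real continuous linear functional $\ell$ on periodic $C^1$ fields satisfies
\[
\Var\ell(X_2)\ge\tau^2\sum_i\ell(Y_i)^2 .
\]
Thus the covariance of the Gaussian matrix $M(X_2\circ F^{-1})^\flat$ dominates that of $\tau\sum g_iM(Y_i\circ F^{-1})^\flat$. The former therefore has the law of the latter plus an independent block diagonal symmetric Gaussian matrix $M'$.

Condition on $M'$ and take $W_0=(\Lambda+\varepsilon M')/(\varepsilon\tau)$. On the event (\ref{ideal}), the matrix in the statement, divided by $\varepsilon\tau$, is within $\delta/4$ of $W_0-\sum g_iR_i$. Its gaps within blocks are therefore at least $\varepsilon\tau\delta/2$.
\end{proof}

\subsection{Proofs of Theorems \ref{gaps} and \ref{one}}\label{finish}

\begin{proof}[Proof of Theorem \ref{gaps}]
For large $K$ put $\varepsilon=K^{-b_1-4d-11}$. Since $X$ is Gaussian, we may realize it as
\[
X=X'+\varepsilon X_2,\qquad X'=\sqrt{1-\varepsilon^2}\,X_1,
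\]
where $X_1$ and $X_2$ are independent copies of $X$. Outside an event of probability $C/K$ we have $\|X_2\|_{C^1}\le K$. In that case $\|X\|_{C^1}\le r_0$ implies $\|X'\|_{C^1}\le2r_0$.

Condition on any $X'$ with $\|X'\|_{C^1}\le2r_0$; this does not change the law of $X_2$. Put $F=I+X'$, $\Omega=F(\Omega_0)$ and $Y=\varepsilon X_2\circ F^{-1}$. Then $(I+X)\Omega_0=(I+Y)\Omega$. When $\|X_2\|_{C^1}\le K$ we have $\|Y\|_{C^1}\le C\varepsilon K$, so Lemma \ref{first} applies.

By Lemma \ref{split}, outside a further event of probability $C/K$, the gaps within blocks of $\Lambda+M(Y)^\flat$ are at least $\varepsilon K^{-b_1}$. Eigenvalues from different blocks differ by at least $c_*/n-C\varepsilon K^4$, which is larger. The error in Lemma \ref{first} is at most
\[
C\varepsilon^2K^{4d+10}=C\varepsilon K^{-b_1-1}.
\]
So the eigenvalues of $(I+X)\Omega_0$ in $[0,K^2]$ are separated by at least $\frac12\varepsilon K^{-b_1}$. With $a=2b_1+4d+11$, we have shown that the eigenvalues of $(I+X)\Omega_0$ satisfy
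\[
\mathbb P\Big(\|X\|_{C^1}\le r_0,\ \text{and }\lambda_{j+1}-\lambda_j<\tfrac12K^{-a}
\text{ for some $j$ with }\lambda_{j+1}\le K^2\Big)\le C/K .
\]

Let $K$ run through the powers of 2. By the Borel--Cantelli lemma, only finitely many of these events occur. In particular, the spectrum is simple when $\|X\|_{C^1}\le r_0$. For large $j$, choose $K$ with $2\lambda_j\le K^2<8\lambda_j$. Either $\lambda_{j+1}>2\lambda_j$, or $\lambda_{j+1}-\lambda_j\ge\frac12K^{-a}\ge ck_j^{-a}$. The finitely many remaining gaps are positive, and are absorbed into $c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{one}]
Since $I+X$ is a diffeomorphism of $\R^d$, the domain $\Omega$ is an obstacle. By Theorem \ref{gaps} it satisfies (\ref{gap}) with $m=1$, so parts (a) and (b) of Theorem \ref{fixed} apply. The definitions give $\|B_k^{-1}\|\le\alpha_k(B_k)\beta(k)$, which is the upper bound. By (\ref{AB}), $\|B_k\phi\|\le C\|\phi\|_k$. Hence $\|\phi\|\le C\|B_k^{-1}\|\,\|\phi\|_k$, which is the lower bound.
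\end{proof}

\section{Further examples}

The ball in $\R^3$ has eigenvalues of unbounded multiplicity. By Theorem \ref{fixed}(c), no fixed number of CHIEF points or multipoles gives polynomial amplification, even if they are chosen afresh at each wavenumber. After an arbitrarily small random deformation, one term in (\ref{method}) is enough.

For an explicit example, take the rectangle $(0,1)\times(0,2^{-1/4})$. Its eigenvalues are $\pi^2(l_1^2+\sqrt2\,l_2^2)$, with $l_1,l_2$ positive integers. For integers $x,y$ not both zero we have $|x+\sqrt2y|\ge(|x|+\sqrt2|y|)^{-1}$. Thus (\ref{gap}) holds with $m=1$ and $a=2$, and rank one suffices without any deformation.

The restriction to finite smoothness in Theorem \ref{gaps} has a geometric reason. A $C^\infty$ plane domain with positively curved boundary carries pairs of whispering gallery quasimodes, travelling in opposite directions and accurate to all orders \cite{Laz}. Some of its gaps are therefore smaller than every power of $k_j$, and (\ref{gap}) fails for $m=1$.

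\section{Conclusions}

For sound-hard scattering, a correction of rank $m$ with polynomial amplification at all wavenumbers exists exactly when the gap condition (\ref{gap}) holds, and a random correction then succeeds with probability 1. Almost every small deformation of a Lipschitz domain, in the model (\ref{series}), satisfies the condition with $m=1$.

The results concern the continuous operators. The exponents are large and have not been optimized, so the bounds do not by themselves show a practical advantage over the Burton--Miller equation. The sound-soft and electromagnetic problems remain open. There the first variation of the interior eigenvalues is an indefinite quadratic form in the boundary data, and the rank-one structure used in Lemma \ref{split} is lost.

\end{document}
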